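\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sn}[1]{\lvert#1\rvert_\star}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Sstar}{\mathcal{S}^\star}
\newcommand{\Shat}{\widehat{\mathcal{S}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\loss}{loss}
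\DeclareMathOperator{\KL}{KL}

\title{Beyond RANSAC+: Optimal Rates and a Faster Search for Robust Subspace Recovery under Adversarial and Noisy Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a subspace of unknown dimension $r$ from $n$ samples with Gaussian noise, an $\epsilon$-fraction of which are replaced by an adaptive adversary. The clean distribution is only assumed to have a covariance, with smallest nonzero eigenvalue $\gamma$, and to satisfy a small-ball condition. For noise covariance of norm $\sigma^2$ and trace $\tau$, the RANSAC+ algorithm of Chen, Ma and Fattahi has error $O(\sqrt{(r\sigma^2+\tau)/\gamma})$ when $n\gtrsim r\log r$ and $\epsilon$ is below a constant that is at most $0.1$. In the same model, we give an algorithm with error $O(\sqrt{(\sigma^2+\tau/n)/\gamma})$ for $n\gtrsim r$ and every fixed $\epsilon<3/8$. This error is optimal for fixed $\epsilon$, and no estimator tolerates $\epsilon>3/8$. Under the noise condition of RANSAC+, the exponential factor in the running time falls from $e^{\Theta(\epsilon r)}$ to $e^{O(\epsilon^2\log(1/\epsilon)r)}$. We also determine the minimax rate as a function of all parameters: it is $\sqrt{(\tau+r\sigma^2)/(n\gamma)}+\epsilon\sigma/\sqrt\gamma+\sigma^2/\gamma$. None of these bounds depends on the condition number of the clean covariance.
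\end{abstract}

\section{Introduction}

High-dimensional data often lie near a subspace of small dimension. Principal component analysis finds this subspace when the data are merely noisy, but a single corrupted sample can change its answer completely. This leads to the problem of \emph{robust subspace recovery} (RSR), in the following form.

\medskip
\noindent\emph{If every sample is noisy and some are chosen by an adversary, how accurately can the subspace be recovered, from how many samples, and at what cost?}
\medskip

We use the model of Chen, Ma and Fattahi \cite{CMF}.

\begin{assumption}[Contamination model]\label{as:model}
Clean samples $s_1,\dots,s_n\sim\cP$ and noise vectors $\xi_1,\dots,\xi_n\sim N(0,\Sigma_\xi)$ are drawn independently in $\RR^d$. After seeing them, an adversary picks a set $\cB\subset[n]$ with $|\cB|\le\epsilon n$. We observe the \emph{inliers} $x_i=s_i+\xi_i$ for $i\notin\cB$, and \emph{outliers} $x_i$ of the adversary's choice for $i\in\cB$.
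\end{assumption}

\begin{assumption}[Clean distribution]\label{as:clean}
The law $\cP$ has mean zero and an unknown covariance $\Sigma$ of unknown rank $r\ge1$. It has a density on the range $\Sstar$ of $\Sigma$.
\end{assumption}

Let $\Sigma=UDU^\top$ be the compact eigendecomposition, and let $\gamma$ be the smallest diagonal entry of $D$. For $s\sim\cP$, the vector $w=D^{-1/2}U^\top s\in\RR^r$ has identity covariance.

\begin{assumption}[Small-ball condition]\label{as:sb}
There are constants $t_0,p\in(0,1]$ such that $\PP(|u^\top w|\ge t_0)\ge p$ for all unit vectors $u\in\RR^r$.
\end{assumption}

In \cite{CMF}, $p=3/4$. As there, the algorithms are given $\epsilon$ and bounds $\sigma^2\ge\norm{\Sigma_\xi}$ and $\tau\ge\tr(\Sigma_\xi)$. They are not given $r$ or $\gamma$.

\subsection{Limits of the existing techniques}

The main result of \cite{CMF} (Theorems 1 and 2 there, made formal in Theorems 3 and 4) is the following. Let $n\gtrsim r\log r$, let $\epsilon$ be below a constant that is at most $0.1$, and let $r\sigma^2+\tau\le c\gamma$. Then RANSAC+ returns an $r$-dimensional subspace $\Shat$ with
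\begin{equation}\label{eq:old}
\norm{\rP_{\Shat}-\rP_{\Sstar}}\lesssim\sqrt{(r\sigma^2+\tau)/\gamma}.
\end{equation}
Its first stage takes $O(ndr\log r)$ time. Its second stage examines $e^{\Theta(\epsilon r)}$ batches.

Take $\gamma=1$ and $\Sigma_\xi=\sigma^2I_d$ as an example. The result requires $\sigma\lesssim d^{-1/2}$, and its error bound is $\sigma\sqrt d$ however large $n$ is. We will show that with $n\ge d$ samples, a constant $\sigma$ can be tolerated and the error is $O(\sigma)$. The loss in \eqref{eq:old} comes from the design of RANSAC+. It judges a subspace by the lengths of individual residuals, each of which contains the noise of all $d$ coordinates. Its estimate also lies in the span of $O(r)$ raw samples, so additional samples cannot average the noise out. Finally, it waits for a batch with no outliers, which forces the exponent $\epsilon r$.

\subsection{Summary of contributions}

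We keep the coarse-to-fine plan of RANSAC+ and replace both stages. Our first stage reduces the dimension to $O(r)$ by a spectral filter. Our second stage looks for directions whose variance is mostly due to outliers. To find one, it guesses a short list of \emph{outliers} and solves a convex program. Under the noise condition of RANSAC+, a list of about $\epsilon^2r$ outliers is enough. The table compares the guarantees for $p=3/4$, up to constants.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & RANSAC+ \cite{CMF} & Theorem~\ref{thm:main}\\\hline
sample size & $r\log r$ & $r$\\
corruption level & at most $0.1$ & any constant below $3/8$\\
noise condition & $r\sigma^2+\tau\le c\gamma$ & $\sigma^2+\tau/n\le c\gamma$\\
squared error & $(r\sigma^2+\tau)/\gamma$ & $(\sigma^2+\tau/n)/\gamma$\\
time exponent when $r\sigma^2+\tau\le c\gamma$ & $\epsilon r$ & $\epsilon^2\log(1/\epsilon)\,r$
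\end{tabular}
\end{center}

We then determine the minimax rate and the breakdown point of the model. An optional third stage attains the minimax rate with $\sqrt\epsilon$ in place of $\epsilon$, in time exponential only in $r$.

\subsection{Related works}

\paragraph{RANSAC-type methods}
RANSAC is due to Fischler and Bolles \cite{FB}. Variants for subspaces are analyzed in \cite{HM,AW,ML}, mainly for noiseless inliers. To our knowledge, \eqref{eq:old} is the best previous guarantee for a subspace of the correct dimension under Assumptions~\ref{as:model}--\ref{as:sb}.

\paragraph{Other RSR methods}
Recent analyses of reweighted least squares \cite{LLMZ} and Tyler's estimator \cite{LZ} restrict the outliers. The sum-of-squares algorithms of \cite{RY,BK} allow arbitrary outliers and run in polynomial time, but need certifiable moment or anti-concentration conditions and more samples. The polynomial-time algorithms of \cite{SCV,GSSV} may return a subspace of larger dimension. The closest of these to our work is that of Steinhardt, Charikar and Valiant \cite{SCV}, who obtain rank $15r$ and a residual of optimal order in spectral norm under a condition called rank-resilience. Our first stage is a counterpart of their result for unknown rank and small-ball inliers. The main new work lies in the later stages.

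\paragraph{Robust covariance estimation and regression}
Chen, Gao and Ren \cite{CGR} found minimax rates for Gaussian spiked models with bounded spectrum under Huber contamination. Abdalla and Zhivotovskiy \cite{AZ} treat covariance estimation under a fourth-moment condition. Subspace bounds derived from such covariance estimates grow with $\norm\Sigma/\gamma$ and do not vanish with the noise. Gao \cite{Gao} obtained optimal regression rates from regression depth, and our estimator in Section~\ref{sec:minimax} adapts that idea to noise in all coordinates.

\paragraph{Origin of the tools}
Downweighting by scores is the standard filter of robust statistics \cite{DK}. Deleting points of high leverage goes back to \cite{DV}. Lemma~\ref{lem:reg}(c) is a variant of the pruning results of \cite{CSV,DKP}, and its proof uses the minimax and Gaussian rounding arguments of \cite{DL,DKP}. Finding a sparse vector by $\ell_1$ minimization, normalized against a data point or a sum of two, is due to Spielman, Wang and Wright \cite{SWW}; see also \cite{DH}. We use longer signed sums and analyze them by Maurey's empirical method \cite{Pisier}. For a sparse vector planted in a Gaussian subspace, subexponential algorithms were given in \cite{GHR}.

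\subsection{Notation}

Fix $\epsilon_0<p/2$, and assume $0<\epsilon\le\epsilon_0$ in all upper bounds. The positive constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $t_0,p,\epsilon_0$. For a failure probability $\delta\in(0,1)$, put
\[
\nu=2\sigma+\sqrt{\tau/n},\qquad \ell=\log(8/\delta),\qquad\beta=(r+\ell)/n,\qquad\eta=(p-2\epsilon_0)/6 .
\]
We write $\norm\cdot$ for the Euclidean and spectral norms, and $\norm v_M=(v^\top Mv)^{1/2}$. The $j$th largest eigenvalue of $M$ is $\gamma_j(M)$, taken to be zero if $j$ exceeds the dimension. The orthogonal projection onto $\cL$ is $\rP_\cL$, and $\psi(t)=\max\{-1,\min\{t,1\}\}$. Running times count arithmetic operations, and exact eigendecompositions are charged cubic cost, as in \cite{CMF}. Our algorithms work in the span of the samples, so after $O(dn^2)$ preprocessing we may take $d\le n$.

\section{Main results}

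Algorithm~\ref{alg:all} outlines the method. Its stages are specified in Section~\ref{sec:alg}. Assumptions~\ref{as:model}--\ref{as:sb} are in force throughout.

\begin{algorithm}[H]
\caption{Subspace recovery by filtering}\label{alg:all}
\begin{algorithmic}[1]
\State \textbf{Coarse estimate:} find a subspace $\cV$ of dimension $O(r)$ that nearly contains $\Sstar$ (Algorithm~\ref{alg:one}).
\State \textbf{Exact dimension:} remove outliers inside $\cV$ until only $r$ large eigenvalues remain (Algorithm~\ref{alg:two}).
\State \textbf{Refinement (optional):} refit the subspace to weighted averages of the samples (Algorithm~\ref{alg:three}).
\end{algorithmic}
\end{algorithm}

The first stage needs no condition on the noise.

\begin{theorem}\label{thm:one}
Let $n\ge C(r+\ell)$. Algorithm~\ref{alg:one} runs in time $O(dn^2)+\mathrm{poly}(n)$. With probability at least $1-\delta$, it returns a subspace $\cV$ with $\dim\cV\le2r/\eta$ and $\norm{(I-\rP_\cV)\Sigma^{1/2}}\le C\nu$.
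\end{theorem}

Our main algorithmic result has a parameter $\alpha$ that trades noise tolerance against time.

\begin{theorem}\label{thm:main}
Let $\alpha\in[\epsilon,1]$, $n\ge C(r+\ell)$ and $\nu^2\le c\max\{\alpha,1/r\}\gamma$. With probability at least $1-\delta$, Algorithms~\ref{alg:one} and~\ref{alg:two} run in time
\[
O(dn^2)+\mathrm{poly}(n)\exp\big(C\alpha\epsilon\log(1/\epsilon)\,r\big)
\]
and return a subspace $\Shat$ of dimension exactly $r$ with
\[
\norm{\rP_{\Shat}-\rP_{\Sstar}}\le C\sqrt{\frac{\sigma^2+\tau/n}{\gamma}} .
\]
\end{theorem}

The choice $\alpha=1$ gives the noise condition in the table. The condition $r\sigma^2+\tau\le c\gamma$ of \cite{CMF} implies $\nu^2\le8c\gamma/r$, so it always permits $\alpha=\epsilon$. Under that condition, subsampling also removes $n$ from the running time, while still improving \eqref{eq:old} by a factor $\sqrt r$.

\begin{corollary}\label{cor:sub}
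Let $p=3/4$, $\epsilon\le0.1$, $n\ge C(r+\ell)$ and $r\sigma^2+\tau\le c\gamma$. There is an algorithm that, with probability at least $1-\delta$, runs in time
\[
O\big(d(r+\ell^2)^2\big)+\mathrm{poly}(r,\ell)\exp\big(C\epsilon^2\log(1/\epsilon)\,r\big)
\]
and returns an $r$-dimensional subspace with error at most $C\sqrt{(\sigma^2+\tau/r)/\gamma}$.
\end{corollary}

For small $\epsilon$ the error can be reduced further. Define
\[
R_\ell(t)=\sqrt{\frac{\tau+(r+\ell)\sigma^2}{n\gamma}}+\frac{t\sigma}{\sqrt\gamma}+\frac{\sigma^2}{\gamma}.
\]

\begin{theorem}\label{thm:fine}
Let $n\ge C(r+\ell)$ and $\nu^2\le c\gamma$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Algorithms~\ref{alg:one}--\ref{alg:three}, with $\alpha=1$, run in time $O(dn^2)+\mathrm{poly}(n)e^{Cr}$ and return an $r$-dimensional subspace with error at most $CR_\ell(\sqrt\epsilon)$.
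\item[(b)] The estimator of Section~\ref{sec:upper} has dimension $r$ and error at most $CR_\ell(\epsilon)$.
\end{enumerate}
\end{theorem}

We give no running time bound for (b). The last theorem shows that its rate cannot be improved.

\begin{theorem}\label{thm:lower}
Let $d>r$, $\gamma>0$ and $0<\sigma^2\le\tau\le d\sigma^2$. Consider all models of rank $r$ with $p=3/4$, $t_0=1/10$, $\gamma_r(\Sigma)\ge\gamma$, $\norm{\Sigma_\xi}\le\sigma^2$ and $\tr(\Sigma_\xi)\le\tau$. Every estimator, even one that knows all these parameters, satisfies the following.
\begin{enumerate}
\item[(a)] For some model and adversary, its error is at least $c\min\{1,R_0(\epsilon)\}$ with probability at least $3/8$.
\item[(b)] If $\epsilon>3/8$ is fixed, then for some model and adversary its error is at least $1/2$ with probability at least $1/2-o(1)$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

Since $R_0(\epsilon)\gtrsim\epsilon\nu/\sqrt\gamma$, the error in Theorem~\ref{thm:main} is optimal for fixed $\epsilon$. Part (a) also shows that a small error is possible only if $\nu^2/\gamma$ is small. Part (b) holds however small $\sigma>0$ is, so the breakdown point of the model of \cite{CMF} is exactly $3/8$.

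\section{Preliminaries}

We first collect the standard probabilistic tools that we use.

\begin{lemma}[{\cite[Theorem 6.1]{Wai}, \cite[Theorems 5.2.2 and 8.7.1]{Ver}}]\label{lem:gauss}
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-n/2}$, we have $\norm{[\xi_1\cdots\xi_n]}\le\nu\sqrt n$.
\item[(ii)] (Chevet) Let $\Gamma$ be a standard Gaussian matrix. Let the sets $X,Y$ have Gaussian widths $w_X,w_Y$ and lie in centered balls of radii $\rho_X,\rho_Y$. With probability at least $1-e^{-\ell}$,
\[
\sup_{x\in X,\,y\in Y}x^\top\Gamma y\lesssim w_X\rho_Y+w_Y\rho_X+\sqrt\ell\,\rho_X\rho_Y .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[see \cite{BLM,Ver}]\label{lem:emp}
Let $P_n$ be the empirical measure of $n$ independent samples from $P$, and let $\mathcal F$ be a class of functions. Each of the following holds with probability at least $1-e^{-\ell}$.
\begin{enumerate}
\item[(i)] If $\mathcal F$ consists of indicators and has VC dimension $k$, then $\sup_f|P_nf-Pf|\lesssim\sqrt{(k+\ell)/n}$.
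\item[(ii)] If all $|f|\le1$, then $Z=\sup_f|P_nf-Pf|$ satisfies $Z\le\EE Z+\sqrt{2\ell/n}$.
\item[(iii)] If all $f$ take values in $[0,L]$, then $Z=\sup_fP_nf$ satisfies $Z\le2\EE Z+CL\ell/n$.
\end{enumerate}
\end{lemma}

We bound expected suprema by symmetrization and the contraction principle \cite{LT}. The latter says that applying an $L$-Lipschitz function vanishing at zero to each coordinate multiplies a Rademacher or Gaussian complexity by at most $2L$.

The next lemma concerns the samples before corruption. It therefore holds simultaneously for all adversaries.

\begin{lemma}\label{lem:reg}
There is an absolute constant $K\ge1$ such that, if $n\ge C(r+\ell)$, the following hold with probability at least $1-3e^{-\ell}$.
\begin{enumerate}
\item[(a)] For all $v$, we have $\frac1n\sum_i(v^\top\xi_i)^2\le\nu^2\norm v^2$.
\item[(b)] For every unit $u$, at least $(p-\eta)n$ indices satisfy $|u^\top w_i|\ge t_0$.
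\item[(c)] Some set $\cI\subset[n]$, determined by $w_1,\dots,w_n$, satisfies $|\cI^c|\le K\beta n\le\eta n$ and $\frac1n\sum_{i\in\cI}w_iw_i^\top\preceq KI$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{lem:gauss}(i). Part (b) follows from Lemma~\ref{lem:emp}(i), because unions of two halfspaces have VC dimension $O(r)$.

For (c), let $Z=\sup_{\norm u\le1}\frac1n\sum_i\min\{(u^\top w_i)^2,1/\beta\}$. The truncated square is $2\beta^{-1/2}$-Lipschitz, so $\EE Z\le1+C\beta^{-1/2}\sqrt{r/n}\lesssim1$. By Lemma~\ref{lem:emp}(iii), with probability at least $1-e^{-\ell}$ we have $Z\le K_0$ for an absolute constant $K_0\ge1$. On this event, every $g\in\RR^r$ satisfies
\[
\frac1n\sum_i\min\{(g^\top w_i)^2,1/\beta\}\le K_0(1+\norm g^2).
\]
Let $Y\succeq0$ have unit trace, and average over $g\sim N(0,Y)$. Since $\PP((g^\top w_i)^2\ge w_i^\top Yw_i)\ge1/4$, we get $\frac1n\sum_i\min\{w_i^\top Yw_i,1/\beta\}\le8K_0$. In particular, at most $8K_0\beta n$ terms are truncated. So for each $Y$, some $\omega$ in the convex set $\{\omega\in[0,1]^n:\sum_i(1-\omega_i)\le8K_0\beta n\}$ satisfies $\frac1n\sum_i\omega_iw_i^\top Yw_i\le8K_0$. By the minimax theorem, a single $\omega$ works for all $Y$. Take $\cI=\{i:\omega_i\ge1/2\}$ and $K=16K_0$.
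\end{proof}

All upper bounds below are proved on this event. For weights $\omega\in[0,1]^n$, define
\begin{gather*}
\loss(\omega)=\frac1n\sum_i(1-\omega_i),\qquad M_\omega=\frac1n\sum_i\omega_ix_ix_i^\top,\qquad H_\omega=M_\omega+\nu^2I,\\
N_\omega(v)=\frac1n\sum_i\omega_i|v^\top x_i|+\nu\norm v .
\end{gather*}
Call $\omega$ \emph{admissible} if $\loss(\omega)\le\epsilon+4\eta$. Put
\[
T(v)=\min_{\omega\text{ admissible}}N_\omega(v),\qquad\sn v=\norm v_\Sigma+\nu\norm v .
\]
The trimmed mean $T(v)$ is computed by sorting. It estimates the unknown seminorm $\sn v$ within a constant factor, as we now show.

\begin{lemma}\label{lem:scale}
Let $C_0=\max\{1+1/(\eta t_0),\sqrt K\}$ and $\cG_0=\cI\setminus\cB$. For every admissible $\omega$ and every $v$,
\begin{gather}
\sn v\le C_0T(v)\le C_0N_\omega(v)\le2C_0\norm v_{H_\omega},\label{eq:low}\\
T(v)\le C_0\sn v,\qquad\frac1n\sum_{i\in\cG_0}(v^\top x_i)^2\le C_0^2\sn v^2.\label{eq:up}
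\end{gather}
If $v\perp\Sstar$, then $T(v)\le2\nu\norm v$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg}(b), the inliers with $|v^\top s_i|\ge t_0\norm v_\Sigma$ have total weight at least $(p-2\epsilon-5\eta)n\ge\eta n$. Also $\frac1n\sum_i|v^\top\xi_i|\le\nu\norm v$. Hence $N_\omega(v)\ge\eta t_0\norm v_\Sigma$ for every admissible $\omega$. Together with $N_\omega(v)\ge\nu\norm v$, this gives the first inequality of \eqref{eq:low}. The second holds by definition and the third by Cauchy--Schwarz.

By Lemma~\ref{lem:reg}(a) and (c), $(\frac1n\sum_{\cG_0}(v^\top x_i)^2)^{1/2}\le\sqrt K\norm v_\Sigma+\nu\norm v$. The indicator of $\cG_0$ is admissible, so $T(v)\le\sqrt K\norm v_\Sigma+2\nu\norm v$. The remaining claims follow.
\end{proof}

Given scores $f_i\ge0$ with $\sum_i\omega_if_i>0$, to \emph{downweight} means to replace each $\omega_i$ by $\omega_i(1-f_i/f_{\max})$, where $f_{\max}=\max\{f_i:\omega_i>0\}$. Each such step sets a positive weight to zero, so at most $n$ steps can occur. The \emph{share} of a set $\cG$ in the step is $\sum_{i\in\cG}\omega_if_i/\sum_i\omega_if_i$.

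\begin{lemma}\label{lem:filter}
Start from $\omega=\mathbf 1$. If the share of $\cG$ is at most $b<1$ in every step so far, then $\loss(\omega)\le|\cG^c|/((1-b)n)$.
\end{lemma}

\begin{proof}
At least a $1-b$ fraction of the removed weight comes from $\cG^c$, whose initial weight is $|\cG^c|$.
\end{proof}

Finally, we record three elementary facts about a subspace $\cL$. Let
\[
\res(\cL)=\norm{(I-\rP_\cL)\Sigma^{1/2}}=\max\{\norm a_\Sigma:a\perp\cL,\ \norm a\le1\}.
\]
Then
\begin{align}
\res(\cL)<\sqrt\gamma\ &\Longrightarrow\ \dim\cL\ge r,\label{eq:dim}\\
\dim\cL=r\ &\Longrightarrow\ \norm{\rP_\cL-\rP_{\Sstar}}=\norm{(I-\rP_\cL)U}\le\res(\cL)/\sqrt\gamma,\label{eq:angle}\\
\norm{\rP_\cL-\rP_{\Sstar}}\le1/2\ &\Longrightarrow\ \norm v\le2\norm{\rP_{\Sstar}v}\le2\norm v_\Sigma/\sqrt\gamma\quad\text{for all }v\in\cL.\label{eq:inside}
\end{align}
For \eqref{eq:dim}, note that if $\dim\cL<r$, some unit vector of $\Sstar$ is orthogonal to $\cL$.

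\section{Proposed Algorithm}\label{sec:alg}

By \eqref{eq:low}, no admissible weighting can hide a direction of $\Sstar$. It is therefore enough to find admissible weights for which $M_\omega$ has only $r$ eigenvalues above the noise level.

The first stage comes within a constant factor of this goal. If many more than $r$ eigenvalues are large, most of them are caused by outliers, and leverage scores reveal this.

\begin{algorithm}[H]
\caption{First stage: coarse estimate}\label{alg:one}
\begin{algorithmic}[1]
\For{$k=1,2,4,\dots$}
\State $\omega\gets\mathbf 1$.
\While{$\gamma_k(M_\omega)>\nu^2/\eta$}
\State Let $e_1,\dots,e_k$ be the top $k$ eigenvectors of $M_\omega$.
\State Downweight with scores $f_i=\sum_{j\le k}(e_j^\top x_i)^2/\gamma_j(M_\omega)$.
\EndWhile
\If{$\loss(\omega)\le\epsilon/(1-2\eta)$}
\State \Return $\omega^{(1)}=\omega$ and the span $\cV$ of the eigenvectors of $M_\omega$ with eigenvalue above $\nu^2/\eta$.
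\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The second stage works inside $\cV$. In its description and analysis, $k=\dim\cV$, the samples are projected onto $\cV$, and $M=M_\omega$ and $H=H_\omega$ are compressed to $\cV$. This does not change $v^\top x_i$ for $v\in\cV$. We use the constants
\[
\kappa=\frac{\sqrt{\eta/2}}{C_0^2},\quad\theta=\frac{\kappa}{8C_0^2},\quad\Lambda=\frac{4C_0^2K}{\eta},\quad K_1=\frac{16}{\theta^2},\quad\alpha_1=\Big(\frac{\kappa}{32}\Big)^2,\quad K_2=\frac{16\Lambda}{\alpha_1\theta^2}.
\]
Call $v\in\cV$ a \emph{witness} if $T(v)<\kappa\norm v_H$. Along a witness, the weighted standard deviation is much larger than the trimmed mean, and this will make it safe to downweight.

We search for witnesses in whitened coordinates. Put $z_i=H^{-1/2}x_i$ if $\omega_i>0$, and $z_i=0$ otherwise. For $u$ in the range of $H$, put $v(u)=H^{-1/2}u$. We use the pseudoinverse if $H$ is singular, which can happen only for $\nu=0$. Then $\norm{v(u)}_H=\norm u$, and $v(u)^\top x_i=u^\top z_i$ whenever $\omega_i>0$. For a unit vector $g$, which we call a \emph{hint}, define the concave function
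\[
F_g(u)=\kappa\,g^\top u-N_\omega(v(u)),\qquad u\in\operatorname{range}(H),\quad\norm u\le1 .
\]
If $\omega$ is admissible and $F_g(u)>0$, then $T(v(u))\le N_\omega(v(u))<\kappa\norm u$, so $v(u)$ is a witness.

\begin{algorithm}[H]
\caption{Second stage: exact dimension}\label{alg:two}
\begin{algorithmic}[1]
\State $\omega\gets\mathbf 1$, \ $\alpha\gets\max\{\alpha,1/k\}$, \ $B\gets\lceil K_2\alpha\epsilon k\rceil$, \ $\pi_0\gets(\epsilon/2)^{2K_2\alpha\epsilon k}/(4B(8\Lambda k)^2)$.
\State Compute $H$ and the $z_i$. If some $\norm{z_i}^2>\Lambda k$, set that $\omega_i$ to zero and repeat this line.\label{ln:lev}
\State Draw $\lceil(\ell+\log(n+1))/\pi_0\rceil$ independent sums $\sum_{j=1}^q\pm z_{i_j}$, where $q\in[B]$, the indices $i_j\in[n]$ and the signs are independent and uniform.\label{ln:draw}
\State Take as hints these sums, all $\pm z_i$, and both signs of an eigenbasis of $H$ on its range. Discard zero vectors and normalize the rest.
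\State For each hint $g$, compute a point $u_g$ that maximizes $F_g$ to within $\sqrt\alpha/2$.
\State If some $v(g)$ or $v(u_g)$ is a witness $v$, downweight with $f_i=(v^\top x_i)^2$ and go to Line~\ref{ln:lev}.\label{ln:down}
\State \Return the span $\Shat$ of the eigenvectors of $M$ with eigenvalue above $K_1\nu^2$.
\end{algorithmic}
\end{algorithm}

The intuition for the length $B$ is as follows. Suppose that $\epsilon n$ outliers create a spurious unit direction $u$ and have coordinates about $\pm\epsilon^{-1/2}$ along it. A correctly signed sum of $q$ of them has correlation about $\sqrt{q/(\epsilon k)}$ with $u$. When $N_\omega(v(u))\lesssim\sqrt\alpha$, the convex program only needs correlation of order $\sqrt\alpha$. Thus $q\approx\alpha\epsilon k$ is enough.

\subsection{Analysis of the First-stage Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Consider a step of Algorithm~\ref{alg:one} with $k\ge r/\eta$. Let $E$ have columns $e_j/\sqrt{\gamma_j(M_\omega)}$ for $j\le k$, and let $M_{\rm in}=\frac1n\sum_{i\notin\cB}\omega_ix_ix_i^\top$. The share of the inliers is $\tr(E^\top M_{\rm in}E)/k$, and $E^\top M_{\rm in}E\preceq E^\top M_\omega E=I_k$. The vectors $y\in\RR^k$ with $Ey\perp\Sstar$ form a subspace of dimension at least $k-r$. For these vectors, Lemma~\ref{lem:reg}(a) gives
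\[
y^\top E^\top M_{\rm in}Ey\le\nu^2\norm{Ey}^2\le\eta\norm y^2 .
\]
So the share is at most $(r+\eta k)/k\le2\eta$. By Lemma~\ref{lem:filter}, this value of $k$ is accepted. Hence the algorithm stops with $\dim\cV<k\le2r/\eta$.

Whichever $k$ is accepted, $\omega^{(1)}$ is admissible, because $\epsilon\le1/2$ and $\eta\le1/6$. A unit vector $a\perp\cV$ has $a^\top M_{\omega^{(1)}}a\le\nu^2/\eta$. Thus \eqref{eq:low} gives $\res(\cV)\lesssim\nu$. Each value of $k$ takes at most $n$ steps, and any $k>n$ is accepted at once. This proves the time bound.
\end{proof}

\subsection{Analysis of the Second-stage Algorithm}

Assume the hypotheses of Theorem~\ref{thm:main}. By Theorem~\ref{thm:one} and \eqref{eq:dim}, we have $r\le k\le2r/\eta$. After the first line of Algorithm~\ref{alg:two}, therefore,
\begin{equation}\label{eq:snr}
\max\{\epsilon,1/k\}\le\alpha\le1,\qquad\nu^2/\alpha\le(2c/\eta)\gamma ,
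\end{equation}
where $c$ may be taken as small as we need. We show first that the weights remain admissible, then that small trailing eigenvalues imply accuracy, and finally that the algorithm does not stop too early.

\subsubsection{Step 1: The weights remain admissible}

\begin{proposition}\label{prop:safe}
If $\omega$ is admissible and $v$ is a witness, the share of $\cG_0$ under the scores $(v^\top x_i)^2$ is at most $\eta$. Moreover, the weights are admissible throughout Algorithm~\ref{alg:two}.
\end{proposition}

\begin{proof}
A witness has $\nu\norm v\le T(v)<\kappa\norm v_H$, so $\norm v_M^2\ge\norm v_H^2/2>0$. By Lemma~\ref{lem:scale},
\[
\frac1n\sum_{i\in\cG_0}(v^\top x_i)^2\le C_0^4T(v)^2\le C_0^4\kappa^2\norm v_H^2\le\eta\norm v_M^2 .
\]
This proves the first claim.

Let $\cG$ consist of the $i\in\cG_0$ with $\norm{w_i}^2\le Kr/\eta$ and $\norm{\rP_\cV\xi_i}^2\le k\nu^2/\eta$. Lemma~\ref{lem:reg} gives $\sum_{\cI}\norm{w_i}^2\le Krn$ and $\sum_i\norm{\rP_\cV\xi_i}^2\le k\nu^2n$. By Markov's inequality, $|\cG^c|\le(\epsilon+3\eta)n$. For $i\in\cG$, $v\in\cV$ and admissible $\omega$, \eqref{eq:low} gives
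\[
|v^\top x_i|\le\sqrt{Kk/\eta}\,\sn v\le\sqrt{\Lambda k}\,\norm v_H .
\]
So $\norm{z_i}^2\le\Lambda k$, and Line~\ref{ln:lev} does not delete $i$. A deletion is thus a downweighting step in which $\cG$ has share zero. By induction and Lemma~\ref{lem:filter}, we always have $\loss(\omega)\le(\epsilon+3\eta)/(1-\eta)$. This is at most $\epsilon+4\eta$, since $\epsilon+3\eta\le1/2\le1-\eta$.
\end{proof}

\subsubsection{Step 2: Small trailing eigenvalues imply accuracy}

\begin{proposition}\label{prop:acc}
Let $\omega$ be admissible and $\cL\subset\cV$. If $\norm v_M^2\le\lambda\norm v^2$ for all $v\in\cV\cap\cL^\perp$, then $\res(\cL)\lesssim\sqrt\lambda+\nu$.
\end{proposition}

\begin{proof}
Write a unit vector $a\perp\cL$ as $a_1+a_2$, with $a_1\in\cV\cap\cL^\perp$ and $a_2\perp\cV$. Then $\norm{a_1}_\Sigma\le2C_0\sqrt{\lambda+\nu^2}$ by \eqref{eq:low}, and $\norm{a_2}_\Sigma\le\res(\cV)\lesssim\nu$.
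\end{proof}

\subsubsection{Step 3: An extra eigenvalue leads to a witness}

Say that a hint $g$ \emph{succeeds} if $v(g)$ or $v(u_g)$ is a witness. This is the case whenever $\max F_g\ge\sqrt\alpha$.

\begin{proposition}\label{prop:find}
Let $\omega$ be admissible, with all $\norm{z_i}^2\le\Lambda k$ and $\gamma_{r+1}(M)>K_1\nu^2$. Then either one of the deterministic hints succeeds, or each sum drawn in Line~\ref{ln:draw} gives a successful hint with probability at least $\pi_0$.
\end{proposition}

\begin{proof}
The span of the top $r+1$ eigenvectors $e_1,\dots,e_{r+1}$ of $M$ contains a unit vector $v_*\perp\Sstar$. Define
\[
u_*=\frac{H^{1/2}v_*}{\norm{v_*}_H},\quad\rho=\frac{\nu}{\norm{v_*}_H},\quad a_i=u_*^\top z_i,\quad m=\frac1n\sum_{i\in\cB}\omega_i|a_i|,\quad\mu=\frac1n\sum_{i\in\cB}\omega_ia_iz_i .
\]
Then $\norm{u_*}=1$ and $\sn{v(u_*)}=\rho\le K_1^{-1/2}=\theta/4$. On the range of $H$, the operator $Q=I-\frac1n\sum_{\cB}\omega_iz_iz_i^\top$ is the whitened contribution of the inliers and of $\nu^2I$. So $0\preceq Q\preceq I$, and Lemma~\ref{lem:reg}(a) gives $u_*^\top Qu_*\le2\rho^2$. Since $\mu=(I-Q)u_*$, we obtain
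\begin{equation}\label{eq:mu}
\norm\mu\le1,\qquad\norm{\mu-u_*}\le\sqrt2\rho\le\frac\theta2,\qquad\frac12\le u_*^\top\mu=\frac1n\sum_{i\in\cB}\omega_ia_i^2\le1 .
\end{equation}
Using $|a_i|\le\sqrt{\Lambda k}$, Cauchy--Schwarz and Lemma~\ref{lem:reg}(a), we also get
\begin{equation}\label{eq:m}
\frac1{2\sqrt{\Lambda k}}\le m\le\sqrt\epsilon\le\sqrt\alpha,\qquad N_\omega(v(u_*))\le m+2\rho .
\end{equation}

\emph{An ideal sampling law.} Let $P$ be the law of the signed index $(i,\operatorname{sign}a_i)$, where $i\in\cB$ has probability $\omega_i|a_i|/(nm)$. Put $q=\lceil K_2\alpha m^2k\rceil\in[B]$. Draw $q$ independent signed indices $(i_j,\varsigma_j)$ from $P$, and set $h=\frac mq\sum_j\varsigma_jz_{i_j}$. Then $\EE h=\mu$ and $\EE\norm{h-\mu}^2\le m^2\Lambda k/q\le\Lambda/(K_2\alpha)$. Hence, with probability at least $3/4$,
\begin{equation}\label{eq:maurey}
\norm{h-\mu}\le2\sqrt{\Lambda/(K_2\alpha)} .
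\end{equation}
We claim that either a deterministic hint succeeds, or $h/\norm h$ succeeds with probability at least $1/2$. There are three cases.

\emph{Case 1: $\rho^2>\alpha$.} Here $\gamma_{r+1}(M)\le\norm{v_*}_H^2<\nu^2/\alpha$. Let $\cL$ be the span of $e_1,\dots,e_r$. By Proposition~\ref{prop:acc}, \eqref{eq:snr} and \eqref{eq:angle}, we have $\norm{\rP_\cL-\rP_{\Sstar}}\le1/2$. So $\norm{\rP_\cL v_*}\le1/2$, and one of the hints $g=\pm e_{r+1}$ satisfies $g^\top v_*\ge1/2$. For this hint, $g^\top u_*\ge\sqrt{K_1}\rho/2\ge4\rho/\kappa$. By \eqref{eq:m}, $F_g(u_*)\ge4\rho-3\rho>\sqrt\alpha$, so $g$ succeeds.

\emph{Case 2: $\alpha>\alpha_1$.} On the event \eqref{eq:maurey} we have $\norm{h-\mu}\le\theta/2$. Hence $\norm{h-u_*}\le\theta$ and $\norm h\ge1/2$. By Lemma~\ref{lem:scale},
\[
T(v(h))\le C_0\big(\sn{v(u_*)}+\sn{v(h-u_*)}\big)\le C_0(\rho+2C_0\theta)\le3\kappa/8<\kappa\norm h .
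\]
So $v(h)$ is itself a witness, as is $v(h/\norm h)$.

\emph{Case 3: $\rho^2\le\alpha\le\alpha_1$.} By \eqref{eq:m}, $N_\omega(v(u_*))\le3\sqrt\alpha$. So a hint succeeds if
\begin{equation}\label{eq:corr}
g^\top u_*\ge4\sqrt\alpha/\kappa .
\end{equation}
If some $|a_i|\ge4\sqrt{\alpha\Lambda k}/\kappa$, then one of $\pm z_i/\norm{z_i}$ satisfies \eqref{eq:corr}. Otherwise, since $K_2\ge4096\Lambda/\kappa^2$,
\[
\operatorname{Var}(u_*^\top h)\le\frac{m^2}q\cdot\frac{16\alpha\Lambda k}{\kappa^2}\le\frac{16\Lambda}{K_2\kappa^2}\le\frac1{256}.
\]
By \eqref{eq:mu} and Chebyshev's inequality, $u_*^\top h\ge1/4$ with probability at least $3/4$. On the event \eqref{eq:maurey},
\[
\norm h\le1+\frac{\kappa}{32\sqrt\alpha}\le\frac{\kappa}{16\sqrt\alpha}.
\]
Both events occur with probability at least $1/2$, and then $h/\norm h$ satisfies \eqref{eq:corr}. This proves the claim.

\emph{Passing to uniform sampling.} Suppose that no deterministic hint succeeds. Let $P_0$ be the uniform law on the $2n$ signed indices. By Jensen's inequality and \eqref{eq:mu},
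\[
\KL(P\,\|\,P_0)=\EE_P\log\frac{2\omega_i|a_i|}m\le\log\frac{2\,\EE_P|a_i|}m\le\log\frac2{m^2}.
\]
The function $t\log(2/t)$ is increasing on $(0,1/2]$, so \eqref{eq:m} gives
\[
\KL(P^q\,\|\,P_0^q)\le(1+K_2\alpha km^2)\log\frac2{m^2}\le\log(8\Lambda k)+K_2\alpha k\epsilon\log\frac2\epsilon=:L .
\]
Let $\mathcal E$ be the set of $q$-tuples whose sum gives a successful hint. By data processing, $L\ge P^q(\mathcal E)\log(1/P_0^q(\mathcal E))-\log2$. Since $P^q(\mathcal E)\ge1/2$, we get $P_0^q(\mathcal E)\ge e^{-2L}/4$. The algorithm picks this length $q$ with probability $1/B$, and $e^{-2L}/(4B)=\pi_0$.
\end{proof}

\subsubsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sub}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Line~\ref{ln:draw} is executed at most $n+1$ times, each time with fresh randomness. By Propositions~\ref{prop:safe} and~\ref{prop:find}, the probability that the algorithm stops while $\gamma_{r+1}(M)>K_1\nu^2$ is at most $e^{-\ell}$. Outside this event, $\dim\Shat\le r$. Proposition~\ref{prop:acc} gives
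\begin{equation}\label{eq:pilot}
\res(\Shat)\lesssim\nu .
\end{equation}
Now \eqref{eq:dim} shows that $\dim\Shat=r$, and \eqref{eq:angle} gives the error bound. The total failure probability is at most $4e^{-\ell}\le\delta$.

Each $F_g$ is concave and $3$-Lipschitz on the unit ball. The projected subgradient method therefore finds $u_g$ in $O(1/\alpha)=O(k)$ iterations, each of cost $O(nk)$. The number of hints in a round is at most $\mathrm{poly}(n)\exp(2K_2\alpha\epsilon k\log(2/\epsilon))$, and $k=O(r)$. Raising $\alpha$ to $1/k$ adds only $O(1)$ to the exponent. This proves the time bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
Take $\epsilon_0=0.3$, a small constant $c_*$, and $n_0=\lceil C\ell^2\rceil$. For $n'=n_0,2n_0,4n_0,\dots$, draw $n'$ of the samples without replacement. Run Algorithm~\ref{alg:one} on them with
\[
\epsilon'=2\epsilon+1/\sqrt{n'},\qquad\nu'=2\sigma+\sqrt{\tau/n'} .
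\]
As soon as $\dim\cV<\lfloor c_*n'\rfloor$, run Algorithm~\ref{alg:two} on the same subsample with $\alpha=\epsilon'$ and stop. If $n'$ reaches $n$ first, apply Theorem~\ref{thm:main} to the full sample with $\alpha=\epsilon$.

The number $X$ of outliers in a subsample is hypergeometric, so $\EE2^X\le e^{\epsilon n'}$ and $\PP(X>\epsilon'n')\le2^{-\sqrt{n'}}$. The pairs $(s_i,\xi_i)$ indexed by the subsample are i.i.d. Apply Lemma~\ref{lem:reg} to them, keeping only the first $r'=\min\{r,\lfloor c_*n'\rfloor\}$ coordinates of each $w_i$ and using $c_*n'$ in place of $\ell$. All these events hold for all $n'$ with probability at least $1-\delta/2$.

Suppose that $r'<r$. The proof of \eqref{eq:low} still applies to vectors in the span of the first $r'$ columns of $U$. If $\dim\cV<r'$, that span contains a unit vector orthogonal to $\cV$. This gives $\sqrt\gamma\lesssim\nu'\le3\sqrt{c\gamma}$, which is false for small $c$. So the procedure stops on a subsample only when $r'=r$, in which case Lemma~\ref{lem:reg} holds in full. By Theorem~\ref{thm:one}, it stops once $\lfloor c_*n'\rfloor>2r/\eta$.

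The final sample size is thus at least $r$ and at most $O(r+\ell^2)$. In particular, $\nu'^2\le8(\sigma^2+\tau/r)\le8c\gamma/r$, so the proof of Theorem~\ref{thm:main} applies. The time bound follows from $\epsilon'^2r\log(1/\epsilon')\le8\epsilon^2r\log(1/\epsilon)+\log n'$.
\end{proof}

\subsection{Analysis of the Third-stage Algorithm}

If $\nu=0$ or $\epsilon>\eta$, Theorem~\ref{thm:main} already implies Theorem~\ref{thm:fine}(a), and we skip this stage. Otherwise we form averages of the samples with bounded coefficients. These averages lie much closer to $\Sstar$ than individual samples do, and we fit a subspace to them. The constant $c_1$ is fixed in the proof.

\begin{algorithm}[H]
\caption{Third stage: refinement}\label{alg:three}
\begin{algorithmic}[1]
\State Fix a $\theta$-net of the unit sphere of $\cV$, and start from $\omega=\mathbf 1$. While $v(u)$ is a witness for some $u$ in the net, downweight with $f_i=(v(u)^\top x_i)^2$. Call the result $\omega^{(2)}$.
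\State Return to the unprojected samples. Set $\omega_i\gets\min\{\omega_i^{(1)},\omega_i^{(2)}\}$ and $H\gets H_\omega$.
\State Let $\cN$ be a $(c_1^2/4)$-net of $\{v\in\Shat:\norm v_H=1\}$ in the norm $\norm\cdot_H$.
\State For $v\in\cN$, compute $\mu_v=\frac1n\sum_i\omega_i\psi(v^\top x_i)x_i$.
\State For linear maps $A:\Shat\to\Shat^\perp$, let $J(A)=\max_{v\in\cN}\norm{(I-\rP_{\Shat})\mu_v-A\rP_{\Shat}\mu_v}$. Find $\widehat A$ with $J(\widehat A)\le\min J+\nu/\sqrt n$.
\State \Return the graph $\{y+\widehat Ay:y\in\Shat\}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:fine}(a)]
\emph{The weights.} By Proposition~\ref{prop:safe}, Lemma~\ref{lem:filter} and induction, the weights in the first line remain admissible, and $\loss(\omega^{(2)})\le1.2(\epsilon+K\beta)$. Hence $\loss(\omega)\le2.7\epsilon+1.2K\beta$. Since $\epsilon\le\eta$, the weights $\omega$ are admissible too.

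When the first line ends, let $u\in\cV$ be a unit vector and $u'$ its nearest net point. Then
\[
\kappa\le T(v(u'))\le C_0\sn{v(u)}+2C_0^2\theta=C_0\sn{v(u)}+\kappa/4 .
\]
Since $\omega\le\omega^{(2)}$, it follows that $\norm v_H\lesssim\sn v$ for $v\in\cV$. For $v\perp\cV$, the first stage gives $\norm v_H+\sn v\lesssim\nu\norm v$. Splitting a general vector into these two components, we obtain
\begin{equation}\label{eq:equiv}
\norm v_H\lesssim\sn v\qquad\text{for all }v\in\RR^d .
\end{equation}

\emph{The averages are close to $\Sstar$.} Let $v\in\cN$. By \eqref{eq:low} and \eqref{eq:inside}, $\norm v_\Sigma\le2C_0$ and $\norm v\le4C_0/\sqrt\gamma$. For a unit vector $a\perp\Sstar$, compare $a^\top\mu_v$ with
\[
Y(a,v)=\frac1n\sum_{i\in\cI}\psi(v^\top s_i)\,a^\top\xi_i .
\]
We pass from one to the other in three steps, each bounded by Cauchy--Schwarz.
\begin{itemize}
\item Dropping the outliers costs at most $\sqrt\epsilon\norm a_H\lesssim\sqrt\epsilon\,\nu$, by \eqref{eq:equiv}.
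\item Replacing $\psi(v^\top x_i)$ by $\psi(v^\top s_i)$ on the inliers costs at most $\frac1n\sum_i|v^\top\xi_i||a^\top\xi_i|\le\nu^2\norm v$.
\item Replacing the weights $\omega_i1_{i\notin\cB}$ by $1_{i\in\cI}$ costs at most $\nu\sqrt{\loss(\omega)+\epsilon+K\beta}$.
\end{itemize}
Now condition on the $w_i$. Apply Lemma~\ref{lem:gauss}(ii) to the sets $\{\Sigma_\xi^{1/2}a:\norm a\le1\}$ and $\{(\psi(b^\top w_i))_{i\in\cI}:\norm b\le2C_0\}$. Their radii are at most $\sigma$ and $\sqrt n$. The first has width at most $\sqrt\tau$. The second has width $O(\sqrt{rn})$, by contraction and Lemma~\ref{lem:reg}(c). So, with probability at least $1-e^{-\ell}$, $\sup Y\lesssim\sqrt{\tau/n}+\sigma\sqrt\beta$. Altogether,
\begin{equation}\label{eq:close}
\max_{v\in\cN}\norm{(I-\rP_{\Sstar})\mu_v}\lesssim\Delta:=\nu\sqrt{\epsilon+\beta}+\nu^2/\sqrt\gamma+\sqrt{\tau/n} .
\end{equation}

\emph{The averages are well spread.} For $v\in\cN$, \eqref{eq:low} and \eqref{eq:equiv} give $N_\omega(v)\gtrsim1$, while $\nu\norm v\le4C_0\nu/\sqrt\gamma$ is small. So $\frac1n\sum_i\omega_i|v^\top x_i|\ge c_1$ for a constant $c_1\in(0,1]$. Since $t\psi(t)\ge c_1|t|-c_1^2/4$, we get $v^\top\mu_v\ge c_1^2/2$. Also $|y^\top\mu_v|\le\norm y_H$ for every $y$. By the choice of the net,
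\begin{equation}\label{eq:spread}
\max_{v\in\cN}y^\top\mu_v\ge(c_1^2/4)\norm y_H\qquad\text{for all }y\in\Shat .
\end{equation}
Let $H_0$ be the compression of $H$ to $\Shat$. For any two maps $A,A'$, apply \eqref{eq:spread} to $y=(A-A')^\top a$ with $\norm a=1$. This gives
\begin{equation}\label{eq:ident}
\norm{(A-A')H_0^{1/2}}\lesssim J(A)+J(A') .
\end{equation}

\emph{Conclusion.} Since $\norm{\rP_{\Shat}-\rP_{\Sstar}}\le1/2$, the subspace $\Sstar$ is the graph of a map $A^\star$ with $\norm{A^\star}\le1$. By \eqref{eq:close}, $J(A^\star)\lesssim\Delta$, and hence $J(\widehat A)\lesssim\Delta$. By \eqref{eq:low} and \eqref{eq:inside}, $H_0\succeq\gamma I/(4C_0)^2$. So \eqref{eq:ident} gives $\norm{\widehat A-A^\star}\lesssim\Delta/\sqrt\gamma$. The distance between the projections onto the two graphs is at most $\norm{\widehat A-A^\star}$. Finally, $\Delta/\sqrt\gamma\lesssim R_\ell(\sqrt\epsilon)$, because $\epsilon$, $\beta$ and $\tau/(n\gamma)$ are all at most one.

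Both nets can be built from grids in time $e^{O(r)}$. As a function of $AH_0^{1/2}$, the objective $J$ is convex and $1$-Lipschitz in the Frobenius norm. By \eqref{eq:pilot} and \eqref{eq:equiv}, $J(0)\lesssim\nu$. So by \eqref{eq:ident}, a minimizer has $\norm{AH_0^{1/2}}_F\lesssim\nu\sqrt r$. Hence $O(nr)$ subgradient steps find $\widehat A$.
\end{proof}

\section{Minimax Rate and Breakdown Point}\label{sec:minimax}

\subsection{Proof of Theorem~\ref{thm:fine}(b)}\label{sec:upper}

If $\nu=0$, we use the estimator of Theorem~\ref{thm:main}, which is exact. Let $\nu>0$. Call a subspace $\cL$ \emph{feasible} if $T(a)\le2\nu\norm a$ for all $a\perp\cL$. The whole space is always feasible. Among the feasible subspaces of smallest dimension, let $\widehat\cL$ minimize
\[
\mathcal D(\cL)=\sup_{\substack{a\perp\cL,\ \norm a\le1\\ v\in\cL\setminus\{0\}}}\Phi_n(a,v),\qquad\Phi_n(a,v)=\frac1n\sum_i\psi\Big(\frac{a^\top x_i}\nu\Big)\psi\Big(\frac{v^\top x_i}{T(v)}\Big).
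\]
A minimizer exists by compactness. The criterion asks that the clipped residuals be nearly uncorrelated with the clipped coordinates inside $\cL$.

\emph{Feasible subspaces.} By Lemma~\ref{lem:scale}, $\Sstar$ is feasible, and every feasible $\cL$ has $\res(\cL)\le2C_0\nu\le\sqrt\gamma/2$. By \eqref{eq:dim}, the smallest feasible dimension is $r$. Let $\cL$ be feasible of dimension $r$. Then \eqref{eq:inside} applies, and every $v\in\cL$ satisfies
\begin{equation}\label{eq:Tv}
\norm v_\Sigma/C_0\le T(v)\le2C_0\norm v_\Sigma,\qquad\norm v\le2C_0T(v)/\sqrt\gamma .
\end{equation}

\emph{Uniform deviation.} Let $Z$ be the supremum of $|P_nf-Pf|$, computed on the uncorrupted pairs $(w_i,\xi_i)$, over the functions
\[
f(w,\xi)=\psi(b_1^\top w+a^\top\xi/\nu)\,\psi(b_2^\top w),\qquad\norm a\le1,\quad\norm{b_1},\norm{b_2}\le2C_0 .
\]
Write the product as $xy=((x+y)^2-(x-y)^2)/4$. Symmetrize, and apply contraction first to the square on $[-2,2]$ and then to $\psi$. This gives $\EE Z\lesssim\sqrt{r/n}+\sqrt{\tau/n}/\nu$. By Lemma~\ref{lem:emp}(ii), with probability at least $1-e^{-\ell}$,
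\[
Z\lesssim\sqrt\beta+\sqrt{\tau/n}/\nu .
\]
Hold $a$, $v$ and $T(v)$ fixed, and for a fresh pair $(s,\xi)$ define
\[
\Phi(a,v)=\EE\Big[\psi\Big(\frac{a^\top(s+\xi)}\nu\Big)\psi\Big(\frac{v^\top s}{T(v)}\Big)\Big].
\]
Restoring the corrupted samples changes $\Phi_n$ by at most $2\epsilon$. Removing the noise from the second factor then changes it by at most $\nu\norm v/T(v)$. By feasibility and \eqref{eq:Tv}, what remains is $P_nf$ for a function in the class above. Thus, for all feasible $\cL$ of dimension $r$ and all $a,v$ in the definition of $\mathcal D(\cL)$,
\[
|\Phi_n(a,v)-\Phi(a,v)|\le\zeta:=2\epsilon+2C_0\nu/\sqrt\gamma+Z .
\]
For $\cL=\Sstar$ we have $\Phi=0$, since $a^\top s=0$ and $\xi$ is symmetric and independent of $s$. So $\mathcal D(\widehat\cL)\le\mathcal D(\Sstar)\le\zeta$, and $\Phi(a,v)\le2\zeta$ for all pairs belonging to $\widehat\cL$.

\emph{Identification.} Take a unit vector $a\perp\widehat\cL$ with $t=\norm a_\Sigma>0$. We know that $t\le2C_0\nu$. By \eqref{eq:inside}, $\rP_{\Sstar}$ maps $\widehat\cL$ onto $\Sstar$, so some $v\in\widehat\cL$ has $\rP_{\Sstar}v=\rP_{\Sstar}a$. Then $v^\top s=a^\top s$ and $\norm v_\Sigma=t$.

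The function $\phi(y)=\EE\psi((y+a^\top\xi)/\nu)$ is odd and nondecreasing. Since $\sigma\le\nu/2$, for $|y|\le\nu/2$ we have $\phi'(y)\ge\PP(|a^\top\xi|<\nu/2)/\nu\ge1/(2\nu)$. The product $\phi(y)\psi(y/T(v))$ is nonnegative for all $y$. Assumption~\ref{as:sb} and \eqref{eq:Tv} therefore give
\[
\Phi(a,v)=\EE\big[\phi(a^\top s)\,\psi(a^\top s/T(v))\big]\ge p\cdot\frac12\min\Big\{\frac{t_0t}\nu,\frac12\Big\}\cdot\frac{t_0}{2C_0}\gtrsim\frac t\nu .
\]
Consequently,
\[
\res(\widehat\cL)\lesssim\nu\zeta\lesssim\epsilon\nu+\nu^2/\sqrt\gamma+\nu\sqrt\beta+\sqrt{\tau/n}\lesssim\sqrt\gamma\,R_\ell(\epsilon),
\]
and \eqref{eq:angle} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For (a), it suffices to treat each of the three terms of $R_0(\epsilon)$ separately. We use Gaussian clean distributions, which satisfy Assumption~\ref{as:sb} with the stated constants.

\emph{The sampling term.} Let $q=\min\{\lfloor\tau/\sigma^2\rfloor,d-r\}\ge1$ and $k=\max\{r,q\}$. Then $\tau+r\sigma^2\le3k\sigma^2$. For $A\in\RR^{q\times r}$ with $\norm A\le1$, let $s=\sqrt\gamma\,(g,Ag,0)$ with $g\sim N(0,I_r)$. Let the noise be $N(0,\sigma^2I_q)$ on the second block of coordinates. This model is in the class. Denote its subspace by $\mathcal S_A$ and the law of an inlier by $Q_A$. Then
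\[
\KL(Q_A\,\|\,Q_{A'})=\frac{\gamma\norm{A-A'}_F^2}{2\sigma^2},\qquad\norm{\rP_{\mathcal S_A}-\rP_{\mathcal S_{A'}}}\ge\frac{\norm{A-A'}}2 .
\]
The second bound holds because $(y,Ay,0)$ has norm at most $\sqrt2\norm y$ and lies at distance at least $\norm{(A-A')y}/\sqrt2$ from $\mathcal S_{A'}$.

The matrices supported on the first row, or on the first column if that is longer, form a copy of $\RR^k$. In it, take a $(b/16)$-separated set of at least $16^k$ points in the ball of radius $b=\min\{1,\sigma\sqrt{k/(4n\gamma)}\}$. For $n$ samples, the pairwise divergences are at most $k/2$. By Fano's inequality, for one of these models the error is at least $b/64$ with probability at least $1-(k/2+\log2)/(k\log16)\ge1/2$.

\emph{The contamination term.} We use the usual two-point argument; compare \cite{CGR}. Take $A$ of rank one with $\norm A=\min\{1,\epsilon\sigma/(2\sqrt\gamma)\}$. By Pinsker's inequality, $Q_A$ and $Q_0$ are within $\epsilon/4$ in total variation. Couple the two samples optimally, point by point. By Markov's inequality, they differ in at most $\epsilon n$ places with probability at least $3/4$. In that case the adversary can turn the sample from $Q_A$ into the sample from $Q_0$. So in one of the two models the error is at least $\norm A/4$ with probability at least $3/8$.

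\emph{The term $\sigma^2/\gamma$.} Let $\sigma_0=\min\{\sigma,\sqrt\gamma\}$ and $E=\operatorname{diag}(\sqrt{2\gamma},\sigma_0/\sqrt2)$. In the plane, with independent standard normals $g_1,g_2$, take
\[
s=g_1E(\cos\varphi,\sin\varphi)^\top,\qquad\xi=g_2E(-\sin\varphi,\cos\varphi)^\top .
\]
Add $r-1$ independent noiseless coordinates with law $N(0,\gamma)$. The law of $s+\xi$ does not depend on $\varphi$. For both $\varphi=0$ and $\varphi=\arcsin(\sigma_0/(2\sqrt\gamma))$, the signal variance is at least $\gamma$ and the noise variance is at most $\sigma^2$. The angle between the two signal directions has tangent at least $\sigma_0^2/(4\gamma)$. So in one of the two models the error is at least $c\min\{1,\sigma^2/\gamma\}$ with probability at least $1/2$. This proves (a).

\emph{The breakdown point.} For small $h>0$, let $\chi$ be a symmetric random variable with a density and unit variance, such that $\PP(|\chi|\le h)=1/4$ and $\PP(|\chi|\ge1)=3/4$. Let $w=(w',\chi)$, where $w'\sim N(0,I_{r-1})$ is independent of $\chi$.

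We check Assumption~\ref{as:sb}. A unit linear form in $w$ has the law of $bg+b'\chi$, where $g$ is standard normal, $b,b'\ge0$ and $b^2+b'^2=1$. Among intervals of a given length, the centered one has the largest Gaussian measure. Hence
\[
\PP(|bg+b'\chi|<0.1)\le\tfrac14\PP(|bg|<0.1)+\tfrac34\sup_{|y|\ge b'}\PP(|bg-y|<0.1).
\]
This is at most $1/4$ provided that three times the supremum is at most $\PP(|bg|\ge0.1)$. If $b\ge0.6$, that holds because every interval of length $0.2$ has probability below $1/4$. If $b<0.6$, then $b'>0.8$, and each of the intervals $[0.1,0.3)$, $[0.3,0.5)$ and $[0.5,0.7)$ has probability at least the supremum. So the assumption holds.

Consider the clean samples $\sqrt\gamma\,(w',\chi,0)$ and $\sqrt\gamma\,(w',0,\chi)$ in $\RR^{r+1}\subset\RR^d$. In both models, let the noise be $N(0,\sigma^2I_2/2)$ on coordinates $r$ and $r+1$. The projections onto the two subspaces are at distance one. Conditionally on $|\chi|\le h$, the total variation distance between the two inlier laws tends to zero as $h\to0$. Since $2\epsilon>3/4$, we can fix $h$ so that the unconditional distance is less than $2\epsilon$. Each law is then at distance less than $\epsilon$ from the average of the two. By coupling and the law of large numbers, in either model the adversary can produce an i.i.d.\ sample from this average, except with probability $o(1)$. This proves (b).\qed

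\section{Conclusions}

Under the assumptions of RANSAC+, a subspace of unknown dimension $r$ can be recovered from $O(r)$ samples, at a constant signal-to-noise ratio $\gamma/\nu^2$, and up to the exact breakdown point $3/8$. The minimax rate is the same as for Gaussian inliers, although the clean distribution may have only two moments.

Two computational questions remain open. First, our algorithms attain the minimax rate for fixed $\epsilon$, but as $\epsilon\to0$ their contamination term is $\sqrt\epsilon\,\sigma/\sqrt\gamma$ at best, instead of $\epsilon\sigma/\sqrt\gamma$. Second, we do not prove that the exponent $\epsilon^2\log(1/\epsilon)\,r$ is optimal. Its constant is not optimized, so the gain over $\epsilon r$ is a statement about small $\epsilon$. Low-degree lower bounds for the related regression problem \cite{ABCS} suggest that polynomial time with $O(r)$ samples is out of reach when $\epsilon$ is much larger than $r^{-1/2}$.

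\end{document}
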